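# An Approximation Dichotomy for Maximization Under DNNF Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear utility functions are easy to maximize over the models of a DNNF circuit, while quadratic ones are NP-hard. Koriche, Le Berre, Lonca and Marquis asked whether the constant approximation ratios known for submodular maximization survive such constraints. We classify the problem for weighted sums of potentials from any finite family of nonnegative functions of Boolean variables, submodular or not. The dividing line is whether the zero set of every potential is *rectangular*. If so, then under arbitrary DNNF constraints on $n$ variables, a ratio $\Omega(1/(\log\log n)^2)$ is achievable in polynomial time and a constant ratio in quasi-polynomial time. The constant ratio takes polynomial time for tree-shaped circuits and bounded-width OBDDs. If not, achieving ratio $1/(\log n)^c$ is NP-hard for every $c$, already for OBDDs. For arity at most three, any improvement of our constant is NP-hard. For monotone submodular potentials of fixed arity $k$, the threshold is $\Theta(1/\log k)$. Whether every rectangular family admits a constant ratio in polynomial time on all of DNNF remains open.

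## 1 INTRODUCTION

Many optimization tasks combine a stable set of feasible solutions with preferences that change from one user to the next. A product configurator, for instance, serves thousands of customers from one catalog. Knowledge compilation exploits this by translating the hard constraints, once, into a circuit on which later queries are cheap. A standard target is the language DNNF [5], which contains ordered binary decision diagrams (OBDDs) and sentential decision diagrams, and supports linear optimization [6].

Preferences are seldom linear. A customer may want at least one of two options, exactly one of them, or the first without the second. Each of these wishes is a submodular potential on two variables. Without constraints, every nonnegative submodular function can be maximized within ratio $1/2$ [3].

Koriche, Le Berre, Lonca and Marquis [15] studied exact minimization under DNNF constraints. They proved NP-hardness in general, and fixed-parameter tractability when the cost function has few nonlinear potentials or nearly matches the structure of the circuit. Since the circuit is built before the preferences are known, such a match cannot be counted on. Their paper ends by asking whether constant ratios for submodular maximization persist under DNNF constraints.

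This paper studies that question for every finite family of nonnegative potentials, with no assumption relating their scopes to the circuit. The three wishes above turn out to behave differently. The first has approximation threshold $3/4$, the second has threshold $1/2$, and the third admits no constant ratio. Here, a threshold is a ratio achievable in quasi-polynomial time and NP-hard to improve. In general, the existence of a constant ratio depends only on where the potentials vanish: their zero sets must be rectangular. For a submodular potential, this means that no directed cut can be obtained from it by fixing and identifying variables.

Our main algorithmic result concerns polynomial time. A DNNF circuit can be balanced to logarithmic depth. The usual rounding methods then remember all choices made above a gate, which takes quasi-polynomial time. We instead keep a single distribution of solutions at each gate, chosen to be both valuable and diverse. For every rectangular family, this loses a factor of only $O((\log\log n)^2)$ on arbitrary DNNF circuits, which need not be structured, deterministic or of bounded width.

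## 2 THE FRAMEWORK

Let $X$ be a set of $n\ge4$ Boolean variables. Logarithms are in base 2. A *potential* is a function $f:\{0,1\}^S\to\mathbb Q_+$, given by its table, whose *arity* is $|S|\ge1$. Its *zero set* is $Z=f^{-1}(0)$. We discard potentials that are identically zero. Throughout, $\Gamma$ is a finite family of potentials of arity at most $k$, and $\Delta$ is the largest ratio between two positive values of one potential.

**Definition 1.** $\mathbf{MAX}[\mathcal L,\Gamma]$ is the following problem.

- **Input:** a consistent constraint $C\in\mathcal L$ over $X$, and a utility function $F(x)=\sum_{i=1}^m w_if_i(x_{S_i})$, where $w_i\in\mathbb Q_+$, $f_i\in\Gamma$, and each scope $S_i$ is a tuple of distinct variables.
- **Output:** a model of $C$ maximizing $F$.

We write $s$ for the input size and OPT for the optimal value. An algorithm has *ratio* $\rho\le1$ if it always returns a model of value at least $\rho\cdot\mathrm{OPT}$. All our algorithms are deterministic.

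The lower bounds start from Label Cover. An instance is a bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a map $\mathrm{pr}_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $\alpha$ satisfies the edge $uv$ if $\mathrm{pr}_{uv}(\alpha(u))=\alpha(v)$. The *value* is the largest fraction of edges satisfied by a labeling. We use two published results.

- **(LC1)** For every $\eta>0$ there is a fixed alphabet for which it is NP-hard to distinguish value 1 from value at most $\eta$, on biregular graphs [2, 19].
- **(LC2)** For every $c>0$ it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$, on instances of size $N$ with an alphabet of polynomial size [7].

## 3 REPRESENTING HARD CONSTRAINTS

A DNNF circuit is built from literals and constants by or-nodes and and-nodes, where the children of each and-node have disjoint sets of variables. As in [15], acy-DNNF consists of the circuits that are trees. Its subset acy-SDNNF consists of those whose and-nodes all split the variables according to one binary tree, called a vtree. For $w\ge2$, $\mathrm{OBDD}_w$ consists of the OBDDs that test every variable on every path and have at most $w$ nodes per level.

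Our algorithms use the following normal form.

**Definition 2 (Rule system).** A *rule system* is an acyclic collection of *gates* $g$, each with a set $X_g\subseteq X$, including a root with variable set $X$. A *terminal* gate is a literal, or the constant $\top$ with no variables. Every other gate has a nonempty list of *rules* $g\to(g',g'')$, where $X_g$ is the disjoint union of $X_{g'}$ and $X_{g''}$.

A *derivation* from $g$ is a binary tree obtained by applying rules until all leaves are terminal. Its literals form an assignment of $X_g$. The system *represents* $C$ if the assignments derived from the root are exactly the models of $C$.

A system is a *formula* if every gate except the root occurs exactly once on the right-hand side of a rule. It is *layered of height $L$* if the root has height $L$, terminal gates have height 0, and every rule lowers the height by one.

The next proposition is a form of classical depth reduction [21]. Its proof is in the Appendix.

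**Proposition 1.** *Let $C$ be a consistent DNNF circuit.*

1. *A layered system representing $C$, whose height $L=O(\log n)$ is a power of two, can be built in polynomial time.*
2. *A formula representing $C$ can be built in time $s^{O(\log n)}$. The time is $s^{O(1)}$ for acy-DNNF and $s^{O(\log w)}$ for $\mathrm{OBDD}_w$.*

## 4 REPRESENTING UTILITY FUNCTIONS

Two notions govern approximability. The first concerns only the zeros of a potential.

**Definition 3 (Rectangularity).** A potential $f$ on $S$ is *rectangular* if, for every $A\subseteq S$, all assignments $y,y'$ of $A$, and all assignments $z,z'$ of $S\setminus A$,
$$f(yz)=f(y'z)=f(yz')=0\quad\Longrightarrow\quad f(y'z')=0 .$$

**Example 1.** If the zero set is defined by linear equations over an abelian group, then $f$ is rectangular. This covers clauses, parities, not-all-equal constraints, and the *cut* $x_1\oplus x_2$. The *directed cut* $x_1\wedge\overline x_2$ is not rectangular.

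**Proposition 2.** *A submodular potential is rectangular if and only if no positive multiple of the directed cut can be obtained from it by fixing and identifying variables.*

**Proof** If such a multiple can be obtained, Definition 3 fails when $A$ is the set of variables identified with $x_1$.

Conversely, let $f$ be submodular and not rectangular. Its zero set $Z$ is nonempty, and is closed under $\wedge$ and $\vee$ because $f\ge0$. By Birkhoff's representation theorem, $Z$ is obtained by fixing some variables, grouping the others into blocks of equal variables, and requiring the blocks set to 1 to form an up-set of a partial order. Some two blocks are comparable, since otherwise Example 1 applies. Let block $b$ cover block $a$. Fix each other block to 1 if it lies above $a$, and to 0 otherwise. The resulting function of $(a,b)$ is positive exactly at $(1,0)$. □

Fix a rectangular potential on $S$, and let $A\subseteq S$. For an assignment $y$ of $A$, put $\mathrm{ext}(y)=\{z: yz\in Z\}$. Rectangularity says that any two such sets are equal or disjoint. An *$A$-class* is a maximal set of assignments with the same nonempty set $\mathrm{ext}(y)$. The only possible $S$-class is $Z$.

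For a distribution $\pi$ on $\{0,1\}^A$, let $q(\pi)$ be the vector of the probabilities of the $A$-classes. Norms are Euclidean, and $\otimes$ is the independent product of distributions.

**Lemma 1.** *Let $A$ be the disjoint union of $B$ and $B'$. Every $A$-class has the form $\bigcup_j b_j\times b'_j$, for distinct $B$-classes $b_j$ and distinct $B'$-classes $b'_j$. For distributions $\mu,\nu$ on $\{0,1\}^B$ and $\mu',\nu'$ on $\{0,1\}^{B'}$,*
$$\|q(\mu\otimes\mu')\|\le\min(\|q(\mu)\|,\|q(\mu')\|),\tag{1}$$
$$\|q(\mu\otimes\mu')-q(\nu\otimes\nu')\|\le\|q(\mu)-q(\nu)\|+\|q(\mu')-q(\nu')\|.\tag{2}$$

**Proof** Let $c$ be an $A$-class, and let $z$ extend its members to zeros of $f$. Then $c=\{yy':yy'z\in Z\}$. Suppose $yy'\in c$. Another assignment $y_1y'$ lies in $c$ exactly when $y'z\in\mathrm{ext}(y_1)$, that is, when $y_1$ is in the class of $y$. The same holds for the second coordinate. This proves the first claim.

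It follows that appending a fixed $y'$ induces a partial injection from $B$-classes to $A$-classes. Its matrix $M_{y'}$ has operator norm at most 1, and
$$q(\mu\otimes\mu')=\sum_{y'}\mu'(y')M_{y'}q(\mu).$$
This identity and its symmetric version give (1). They also give (2), by changing one factor at a time. □

The second notion measures what is lost when parts of a scope are sampled independently. We write $\pi_B$ for the marginal of $\pi$ on $B$.

**Definition 4 (Decoupling).** Let $\leadsto$ be the smallest relation between distributions on a common set $\{0,1\}^A$ such that:

- **(D1)** $\pi\leadsto\pi$ when $|A|=1$.
- **(D2)** If $\pi_t\leadsto\tilde\pi_t$ for each $t$, then $\sum_t\lambda_t\pi_t\leadsto\sum_t\lambda_t\tilde\pi_t$ for every finite convex combination.
- **(D3)** If $B,B'$ are nonempty and partition $A$, with $\pi_B\leadsto\mu$ and $\pi_{B'}\leadsto\mu'$, then $\pi\leadsto\mu\otimes\mu'$.

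The *decoupling ratio* $\gamma(f)$ is the largest $\gamma$ such that $\mathbb E_{\tilde\pi}f\ge\gamma\,\mathbb E_\pi f$ whenever $\pi\leadsto\tilde\pi$. We set $\gamma(\Gamma)=\min_{f\in\Gamma}\gamma(f)$.

**Proposition 3.** *Let $f$ have arity at most $k$.*

1. *If $f$ is rectangular, then $\gamma(f)\ge1/(k\Delta)$.*
2. *If $f$ is monotone and submodular, then $\gamma(f)\ge1/(1+\lfloor\log k\rfloor)$.*

**Proof** For part 1, we show by induction that if $\pi\leadsto\tilde\pi$ on $A$, then every $A$-class $c$ satisfies
$$1-\pi(c)\le|A|\,(1-\tilde\pi(c)).$$
Cases (D1) and (D2) are immediate. In case (D3), write $c=\bigcup_jb_j\times b'_j$ as in Lemma 1. Put $p_j=\mu(b_j)$, $p'_j=\mu'(b'_j)$ and $\lambda=|B|/|A|$. We have
$$p_jp'_j\le\big(\lambda p_j+(1-\lambda)p'_j\big)\big((1-\lambda)p_j+\lambda p'_j\big),$$
because the difference is $\lambda(1-\lambda)(p_j-p'_j)^2$. The second factors sum to at most 1. Hence some $j$ satisfies $\tilde\pi(c)\le\lambda p_j+(1-\lambda)p'_j$. For this $j$, the union bound and the induction hypothesis give
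$$1-\pi(c)\le|B|(1-p_j)+|B'|(1-p'_j)\le|A|(1-\tilde\pi(c)).$$
Taking $c=Z$ shows that decoupling divides the probability of $f>0$ by at most $k$. This is also true when $Z$ is empty, and part 1 follows.

For part 2, identify assignments with sets, and let $\kappa(A)=1+\lfloor\log|A|\rfloor$. We show by induction that $\mathbb E_\pi h\le\kappa(A)\,\mathbb E_{\tilde\pi}h$ for every monotone submodular $h$ on $A$ with $h(\varnothing)=0$. Applying this to $f-f(\varnothing)$ proves the claim.

Only (D3) needs an argument. Assume $|B'|\le|B|$, so that $\kappa(B')+1\le\kappa(A)$. Draw $(Y,Y')\sim\pi$, $R\sim\mu$ and $R'\sim\mu'$ independently. Writing $h(Y\mid R')=h(Y\cup R')-h(R')$, we have
$$h(Y\cup Y')\le h(Y')+h(R')+h(Y\mid R').$$
Apply the induction hypothesis to $h$ on $B'$, and to $h(\cdot\mid R')$ on $B$ for each fixed $R'$. The expectation of the right-hand side is then at most
$$(\kappa(B')+1)\,\mathbb Eh(R')+\kappa(B)\,\mathbb Eh(R\mid R')\le\kappa(A)\,\mathbb Eh(R\cup R').\qquad\square$$

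## 5 COMPLEXITY RESULTS

The classification is as follows.

**Theorem 1.** *Let $\Gamma$ be a finite family of nonnegative potentials.*

1. *If all its members are rectangular, then $\mathbf{MAX}[\mathrm{DNNF},\Gamma]$ admits ratio $\Omega(1/(\log\log n)^2)$ in polynomial time, and the constant ratio $\gamma(\Gamma)>0$ in quasi-polynomial time. The latter takes polynomial time for acy-DNNF, and for $\mathrm{OBDD}_w$ with $w$ fixed.*
2. *Otherwise, for every $c>0$, achieving ratio $(\log n)^{-c}$ is NP-hard for OBDD and for acy-SDNNF.*

Part 2 is Proposition 4. Part 1 combines Proposition 3 with Theorems 2 and 3.

### 5.1 Hardness under OBDD and acy-SDNNF

**Proposition 4.** *If $f$ is not rectangular, then for every $c>0$ it is NP-hard to achieve ratio $(\log n)^{-c}$ for $\mathbf{MAX}[\mathcal L,\{f\}]$, where $\mathcal L$ is OBDD or acy-SDNNF.*

**Proof** Choose $A,y,y',z,z'$ with $f(yz)=f(y'z)=f(yz')=0<f(y'z')$. Given a Label Cover instance, create for each vertex a block of $\lceil\log|\Sigma|\rceil$ variables. Decode the blocks into a labeling $\alpha$ by a fixed surjection onto $\Sigma$.

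For each edge $uv$ and each $\sigma\in\Sigma$, create a copy of $f$ on fresh variables. The constraint sets its $A$-part to $y'$ if $\mathrm{pr}_{uv}(\alpha(u))=\sigma$, and to $y$ otherwise. It sets the other part to $z'$ if $\alpha(v)=\sigma$, and to $z$ otherwise.

This constraint is a conjunction of variable-disjoint DNFs, one per vertex, each with fewer than $2|\Sigma|$ terms. It thus has a polynomial-size acy-SDNNF representation. Reading each block just before the variables it determines gives an OBDD of width $O(|\Sigma|)$. The utility is $f(y'z')$ times the number of satisfied edges, so (LC2) applies. □

Sharp constants require a nested construction.

**Definition 5 (Seeded experiment).** A *seeded experiment* for a potential $f$ of arity $k$ consists of a rooted tree $T$ with leaves $1,\dots,k$, all at depth $d$, a finite set $\Omega$, and maps $\varphi_j:\Omega^d\to\{0,1\}$. Each non-root node receives a uniform seed from $\Omega$. Leaf $j$ outputs $\varphi_j$ of the seeds on its path from the root.

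The *coupled value* is the expectation of $f$ on these outputs when one independent seed is drawn per depth and shared by all nodes at that depth. The *decoupled value* is its expectation when all seeds are independent.

**Proposition 5.** *Suppose $f$ has a seeded experiment with coupled value $a>0$ and decoupled value $b$, and let $b/a<\rho\le1$. Then achieving ratio $\rho$ for $\mathbf{MAX}[\mathcal L,\{f\}]$ is NP-hard when $\mathcal L$ is acy-SDNNF, and when $\mathcal L$ is $\mathrm{OBDD}_w$ for a sufficiently large constant $w$.*

**Proof** Take an instance from (LC1). A *test* consists of:

- a vertex $v_t\in V$ and a table $R_t:\Sigma\to\Omega$ for each depth $t=1,\dots,d$;
- a neighbor of $v_t$ for each node of $T$ at depth $t$, called the *question* of that node.

There are polynomially many tests. A *position* is a node of $T$ at some depth $t\ge1$, together with a sequence in $U^t$ listing questions along its path. Positions form a forest with $d$ levels. Give each position a block of variables encoding a label, as in Proposition 4.

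For each test $\tau$ and leaf $j$, create a variable $x_{\tau,j}$. The test selects $d$ positions along the path to $j$, with questions $u_1,\dots,u_d$. If these positions hold labels $\alpha_1,\dots,\alpha_d$, the constraint requires
$$x_{\tau,j}=\varphi_j\big(R_1(\mathrm{pr}_{u_1v_1}(\alpha_1)),\dots,R_d(\mathrm{pr}_{u_dv_d}(\alpha_d))\big).$$
The utility is the average over all tests of $f(x_{\tau,1},\dots,x_{\tau,k})$.

Attach $x_{\tau,j}$ to the last of its $d$ positions, and read the forest in depth-first order. An OBDD then needs to remember at most $d$ blocks, so its width is constant. For acy-SDNNF, take at each position a disjunction over the values of its block. Each disjunct conjoins the literals of the block with copies of the subformulas below it. This multiplies the size by a constant, and respects a vtree that follows the forest.

If a labeling satisfies every edge, give each position the label of its last question. Nodes at equal depth then have equal projected labels in every test. The utility is $a$.

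Now suppose the value is at most $\eta$. Fix any model, and draw a uniform test. Condition on all questions at depths below $t$. Two distinct nodes at depth $t$ then answer according to fixed maps $\alpha,\alpha':U\to\Sigma$. Label $U$ by $\alpha$, and label each $v\in V$ by $\mathrm{pr}_{u'v}(\alpha'(u'))$ for a random neighbor $u'$. The expected fraction of satisfied edges is exactly the probability that the two nodes have equal projected labels. This probability is therefore at most $\eta$.

So, except with probability $dk^2\eta$, the projected labels at each depth are distinct. They do not depend on the tables, and hence the seeds are then independent and uniform. The utility is at most $b+dk^2\eta\max f$, which is less than $\rho a$ for small $\eta$. □

### 5.2 Constant Ratios under DNNF

**Theorem 2.** *Ratio $\gamma(\Gamma)$ can be achieved in time $s^{O(k\log n)}$ for DNNF, $s^{O(k)}$ for acy-DNNF, and $s^{O(k\log w)}$ for $\mathrm{OBDD}_w$. If $k\le3$, achieving any constant ratio $\rho$ with $\gamma(\Gamma)<\rho\le1$ is NP-hard for acy-SDNNF, and for $\mathrm{OBDD}_w$ with a sufficiently large constant $w$.*

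**Proof** Use Proposition 1 to build a formula with $N$ gates. The *trace* of a derivation on $S_i$ is the set of its gates whose variables meet $S_i$. A trace is determined by its at most $k$ terminal gates, so all traces can be listed in time $N^{O(k)}$. Each trace specifies an assignment of $S_i$.

Consider a linear program with nonnegative variables $y_g$ for gates and $y_r$ for rules, and a distribution $p_i$ over the traces on each $S_i$. Its constraints are:

- $y_{\mathrm{root}}=1$, and $y_g$ is the sum of $y_r$ over the rules of $g$ when $g$ is not terminal;
- $y_{g'}=y_{g''}=y_r$ for each rule $r:g\to(g',g'')$;
- $\Pr_{\tau\sim p_i}[g\in\tau]=y_g$ whenever $X_g$ meets $S_i$.

Maximize $\sum_iw_i\mathbb E_{p_i}f_i$. Every derivation gives a feasible point, so the optimum is at least OPT. Round from the root down, choosing rule $r$ at gate $g$ with probability $y_r/y_g$, independently at different gates.

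Fix $i$, and let $g$ meet $S_i$ with $y_g>0$. Let $\pi_g$ be the distribution of the assignment of $S_i\cap X_g$ under $p_i$, given that the trace contains $g$. Let $\tilde\pi_g$ be its distribution when rounding starts from $g$. We claim that $\pi_g\leadsto\tilde\pi_g$.

For terminal gates this is (D1). Otherwise, a trace uses a rule $r$ of $g$ exactly when it contains the children of $r$ that meet $S_i$. Hence $\pi_g$ is a mixture, with weights $y_r/y_g$, of distributions $\pi_r$ whose marginal on each such child $h$ is $\pi_h$. Rounding uses the same weights and treats the children independently. Apply the induction hypothesis, then (D3) for rules with two such children, and finally (D2).

The claim at the root shows that the expected utility is at least $\gamma(\Gamma)\,\mathrm{OPT}$. Marginals on scopes can be computed bottom-up, so the method of conditional expectations makes the algorithm deterministic.

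For hardness, choose $f\in\Gamma$ and $\pi\leadsto\tilde\pi$ with $\mathbb E_{\tilde\pi}f<\rho\,\mathbb E_\pi f$. By linearity, we may assume that the last step is (D3).

If $f$ has arity two, then $\tilde\pi$ is the product of the marginals of $\pi$. Use a tree with two leaves, and let a seed encode a sample of $\pi$.

If $f$ has arity three, we may assume $B=\{1,2\}$ and $B'=\{3\}$. Then $\pi_B=\sum_t\lambda_t\nu^t$ for some distributions $\nu^t$, and
$$\tilde\pi=\Big(\sum_t\lambda_t\,\nu^t_{\{1\}}\otimes\nu^t_{\{2\}}\Big)\otimes\pi_{\{3\}}.$$
Use a tree of depth two in which leaves 1 and 2 share a parent and leaf 3 has its own parent. The first seed selects $t$. The second generates $(x_1,x_2)\sim\nu^t$, and then $x_3$ from $\pi$ conditioned on $(x_1,x_2)$. Leaf $j$ outputs $x_j$.

In both cases, uniform seeds from a large finite set bring the coupled and decoupled values arbitrarily close to $\mathbb E_\pi f$ and $\mathbb E_{\tilde\pi}f$. Proposition 5 completes the proof. □

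**Corollary 1.** *With the running times and constraint languages of Theorem 2:*

1. *For the cut potential, ratio $1/2$ is achievable, and any larger constant is NP-hard.*
2. *For monotone submodular potentials of arity two, the same holds with $3/4$.*
3. *For monotone submodular potentials of arity at most a fixed $k\ge2$, ratio $1/(1+\lfloor\log k\rfloor)$ is achievable, and any constant above $4/(4+\lfloor\log k\rfloor)$ is NP-hard.*

**Proof** The algorithm uses only the tables of the potentials. Proposition 3 gives the ratios in parts 1 and 3. A potential in part 2 is a nonnegative combination of $1$, $x_1$, $x_2$ and $x_1\vee x_2$. Its ratio follows from $p+p'-pp'\ge\frac34\min(1,p+p')$ for $p,p'\in[0,1]$.

For the cut, use two leaves that output their seed bit and its negation, respectively. The coupled and decoupled values are $1$ and $1/2$.

For the disjunction of $2^d$ variables, use a complete binary tree of depth $d$ with seeds in $\{\text{left},\text{right}\}$. A leaf outputs 1 if its seeds spell out its own path. The coupled value is 1. The decoupled value $b_d$ satisfies $b_0=1$ and
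$$b_{t+1}=1-(1-b_t/2)^2=b_t(1-b_t/4).$$
Thus $b_1=3/4$. Also $1/b_{t+1}\ge1/b_t+1/4$, so $b_d\le4/(4+d)$. Apply Proposition 5 with $d=1$ and $d=\lfloor\log k\rfloor$. □

### 5.3 Polynomial-Time Maximization under DNNF

We now assume that $\Gamma$ is rectangular, and avoid unfolding the circuit into a formula.

Replace each $f_i$ by the indicator of $f_i>0$, and multiply $w_i$ by the least positive value of $f_i$. The resulting utility $F_0$ satisfies $F_0\le F\le\Delta F_0$. Delete every term that vanishes on all models of $C$; at most $2^k$ consistency tests decide this. If no term remains, any model is optimal. Otherwise, with $W=\sum_iw_i$, the optimum $\mathrm{OPT}_0$ of $F_0$ is at least $W/m$.

Take the layered system of Proposition 1, and set
$$J=1+\log L,\qquad\eta=\frac{W}{180\,k^2J^2\,m\,2^L},\qquad\lambda=\frac{\eta}{4W}.$$
Note that $J=O(\log\log n)$ and $2^L=n^{O(1)}$.

For a gate $g$, let $A_{i,g}=S_i\cap X_g$ and $\theta_{i,g}=|A_{i,g}|/|S_i|$. For a distribution $\mu$ on assignments of $X_g$, let $q_i(\mu)$ be the class vector, with respect to $f_i$, of its marginal on $A_{i,g}$. Define
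$$\Phi_g(\mu)=\sum_iw_i\theta_{i,g}\big(1-\|q_i(\mu)\|^2\big),\qquad D_g(\mu,\nu)=\sum_iw_i\theta_{i,g}\|q_i(\mu)-q_i(\nu)\|^2.$$

The quantity $1-\|q_i(\mu)\|^2$ is the probability that two independent samples have no common extension to a zero of $f_i$. It therefore rewards assignments that already guarantee a positive value, as well as diversity among the others. At the root, $\|q_i(\mu)\|$ is the probability that $f_i$ vanishes, so
$$\Phi_{\mathrm{root}}(\mu)\le2\,\mathbb E_\mu F_0.\tag{3}$$

The algorithm stores one distribution $\mu_g$ per gate. A *frontier* of $g$ is the list of gates obtained from $g$ by applying rules for the same positive number of levels on every branch. Its *product* is the product of the distributions $\mu_h$ of its gates. For a descendant $h$ of $g$, define
$$\sigma_g(h)=\Phi_h(\mu_h)+\sum_{i:\,A_{i,h}=A_{i,g}\ne\varnothing}w_i\theta_{i,g}\|q_i(\mu_h)-q_i(\mu_g)\|^2.$$
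We require two conditions at each non-terminal gate:
$$\Phi_g(\mu_g)+\eta\ge\Phi_g(\nu)+D_g(\mu_g,\nu)\quad\text{for each rule }g\to(g',g''),\ \nu=\mu_{g'}\otimes\mu_{g''},\tag{4}$$
$$\Phi_g(\mu_g)+\eta\ge\sum_{h\in P}\sigma_g(h)\quad\text{for each frontier }P\text{ of }g.\tag{5}$$

**Algorithm 1: Bottom-Up Mixing**

1. For each terminal gate $g$, let $\mu_g$ be the point mass on its assignment.
2. For each other gate $g$, in order of increasing height:
   - initialize $\mu_g$ to the product of any one of its rules;
   - while a rule violates (4) or a frontier violates (5), let $\nu$ be its product and set $\mu_g\leftarrow(1-\lambda)\mu_g+\lambda\nu$.
3. Return a model $x$ with $F_0(x)\ge\mathbb E_{\mu_{\mathrm{root}}}F_0$.

**Proposition 6.** *Algorithm 1 can be implemented in polynomial time.*

**Proof** Let $\nu$ be the product of a frontier $P$ of $g$. By (1), $\|q_i(\nu)\|\le\|q_i(\mu_h)\|$ for every $h\in P$. Moreover, $\sum_{h\in P}\theta_{i,h}=\theta_{i,g}$. At most one $h\in P$ has $A_{i,h}=A_{i,g}\ne\varnothing$, and for this gate $q_i(\nu)=q_i(\mu_h)$. Consequently,
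$$\Phi_g(\nu)+D_g(\mu_g,\nu)\ge\sum_{h\in P}\sigma_g(h).$$
Either kind of violation thus gives $\Phi_g(\nu)+D_g(\mu_g,\nu)>\Phi_g(\mu_g)+\eta$. Expanding squares,
$$\Phi_g\big((1-\lambda)\mu_g+\lambda\nu\big)-\Phi_g(\mu_g)=\lambda\big[\Phi_g(\nu)+D_g(\mu_g,\nu)-\Phi_g(\mu_g)\big]-\lambda^2D_g(\mu_g,\nu).$$
Since $D_g\le2W$, each update increases $\Phi_g$ by at least $\eta^2/(8W)$. Since $0\le\Phi_g\le W$, each gate has at most $K=8W^2/\eta^2$ updates. This is a polynomial.

Condition (4) is checked directly. For each frontier depth, the right-hand side of (5) is maximized by dynamic programming: give each gate $h$ at that depth the value $\sigma_g(h)$, and give each higher gate the largest sum of values over its rules.

Store $\mu_g$ as a weighted list of frontiers, together with its marginals on the scopes. The number $1/\lambda$ is an integer, and all mixture weights are multiples of $\lambda^K$. By induction on the height $t$, marginal probabilities on a set $A$ are multiples of $\lambda^{Kt|A|}$. All numbers therefore have polynomial length.

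For step 3, start from the root and repeatedly replace a gate by the frontier in its list that maximizes the conditional expectation of $F_0$. □

The difficulty in the analysis is that the stored distributions can drift away from an optimal solution in many tiny steps. Condition (4) rewards only the square of each step. Condition (5) lets us collect the drift over intervals of every dyadic length.

Fix a model $x^*$ maximizing $F_0$, and a derivation of it. This is a complete binary tree of height $L$, whose nodes we name by their gates. Fix $i$ and suppress it from the notation. For each node $g$, put
$$q_g=q(\mu_g),\qquad\psi_g=\theta_g(1-\|q_g\|^2).$$
For an internal node with children $g',g''$, also put
$$\hat q_g=q(\mu_{g'}\otimes\mu_{g''}),\qquad\hat\psi_g=\theta_g(1-\|\hat q_g\|^2).$$
Define
$$G_{i,*}=\sum_{h\text{ leaf}}\psi_h+\sum_{g\text{ internal}}\Big[(\hat\psi_g-\psi_{g'}-\psi_{g''})+\theta_g\|\hat q_g-q_g\|^2\Big].$$
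For $0\le j<J$, define
$$G_{i,j}=\sum_{(g,h)}\theta_g\|q_h-q_g\|^2.$$
Here $g$ ranges over nodes whose height is a positive multiple of $2^j$, and $h$ over their descendants $2^j$ levels below with $A_h=A_g\ne\varnothing$. All terms are nonnegative; for $\hat\psi_g-\psi_{g'}-\psi_{g''}$ this follows from (1). Let $G_i=G_{i,*}+\sum_jG_{i,j}$.

**Proposition 7.** *If $f_i(x^*_{S_i})>0$, then $G_i\ge1/(45k^2J)$.*

**Proof** Let $e_g$ be the class vector of the point mass on the restriction of $x^*$ to $A_g$. It is a coordinate unit vector if this restriction extends to a zero of $f_i$, and is $0$ otherwise. Put $E_g=\|q_g-e_g\|$.

At the root, $e_g=0$. Choose a node $u$ of minimum height with $A_u\ne\varnothing$ and $e_u=0$. If $u$ is a leaf, then $q_u=0$ and $G_i\ge\psi_u\ge1/k$.

Otherwise, minimality implies that both children $u',u''$ meet $S_i$, and that $e_{u'},e_{u''}$ are unit vectors. Let $E=E_{u'}+E_{u''}$.

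*Case 1: $E\le1/3$.* Inequality (2) gives $\|\hat q_u\|=\|\hat q_u-e_u\|\le E$. Also $\|q_{u'}\|\ge1-E_{u'}$, so $\psi_{u'}\le2\theta_uE_{u'}$, and likewise for $u''$. Hence
$$G_i\ge\hat\psi_u-\psi_{u'}-\psi_{u''}\ge\theta_u(1-E^2-2E)\ge\frac2{9k}.$$

*Case 2: $E>1/3$.* Consider the nodes strictly below $u$ that meet $S_i$. They form at most $2k-2$ maximal vertical paths on which $A_g$, and hence $e_g$, is constant. The bottom of each path is a literal, where $E_g=0$, or a node with two children meeting $S_i$. There are fewer than $k$ nodes of the second kind. At each of them, (2) gives
$$E_g\le\|q_g-\hat q_g\|+E_{g'}+E_{g''}.$$

The interval of heights spanned by a vertical path splits into at most $2J$ intervals of the form $[c2^j,(c+1)2^j]$ with $c$ an integer. By the triangle inequality, the error at the top of the path is at most the error at its bottom plus the distances $\|q_h-q_g\|$ across these intervals.

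Thus $E$ is at most a sum of no more than $(2k-2)2J+k\le5kJ$ distances. Their squares occur as distinct terms of $G_i$, each with coefficient at least $1/k$. By Cauchy–Schwarz,
$$G_i\ge\frac1k\cdot\frac{E^2}{5kJ}\ge\frac1{45k^2J}.\qquad\square$$

**Theorem 3.** *If all members of $\Gamma$ are rectangular, then $\mathbf{MAX}[\mathrm{DNNF},\Gamma]$ admits ratio $\Omega\big(1/(\Delta k^2(\log\log n)^2)\big)$ in polynomial time.*

**Proof** Write $\Phi=\Phi_{\mathrm{root}}(\mu_{\mathrm{root}})$. Sum (4) over the fewer than $2^L$ internal nodes of the optimal derivation. After telescoping, we obtain
$$\Phi+2^L\eta\ge\sum_iw_iG_{i,*}.$$
For each $j$, sum (5) over the nodes whose height is a positive multiple of $2^j$, using as frontier their descendants $2^j$ levels below. The intermediate values $\Phi_h(\mu_h)$ cancel, and those at the leaves are nonnegative. Hence
$$\Phi+2^L\eta\ge\sum_iw_iG_{i,j}.$$
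Add these $J+1\le2J$ inequalities and apply Proposition 7:
$$\Phi+2^L\eta\ge\frac{\mathrm{OPT}_0}{90k^2J^2}.$$
Our choice of $\eta$ ensures $2^L\eta\le\mathrm{OPT}_0/(180k^2J^2)$. By (3), the returned model satisfies
$$F(x)\ge F_0(x)\ge\frac{\mathrm{OPT}_0}{360k^2J^2}\ge\frac{\mathrm{OPT}}{360\,\Delta k^2J^2}.\qquad\square$$

## 6 DISCUSSION

Table 1 collects the results. For a finite family of submodular potentials, they answer the question of [15] as follows. If some potential yields a directed cut, any constant ratio is NP-hard. Otherwise a constant ratio survives, in quasi-polynomial time for all of DNNF and in polynomial time for acy-DNNF and bounded-width OBDDs.

| Potentials | DNNF, polynomial time | Time of Theorem 2 | NP-hard ratios |
|---|---|---|---|
| Rectangular | $\Omega(1/(\log\log n)^2)$ | $\gamma(\Gamma)$ | constants above $\gamma(\Gamma)$, if $k\le3$ |
| Cut | $\Omega(1/(\log\log n)^2)$ | $1/2$ | constants above $1/2$ |
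| Monotone submodular | $1/k$ | $1/(1+\lfloor\log k\rfloor)$ | constants above $4/(4+\lfloor\log k\rfloor)$ |
| Not rectangular | – | – | $(\log n)^{-c}$ for every $c$ |

**Table 1:** Approximability for fixed arity $k$. The ratio $1/k$ is the standard one obtained by replacing each potential with the linear function of its singleton increments.

**Related Work.** Exact optimization over compiled constraints was studied in [6, 15]. The closest approximation results are those of Lee, Nagarajan and Shen [17] and of Koutecký, Lee, Nagarajan and Shen [16]. They obtain ratio $1/2$ for Max-Cut under constraints with a dynamic program on a graph of bounded treewidth. The linear program and rounding in Theorem 2 follow their approach and the tree rounding of [11], and the achievability of $1/2$ in Corollary 1 is essentially their result combined with depth reduction. The contributions here are the classification of all finite families, the matching lower bounds, and the polynomial-time algorithm for circuits of unbounded width.

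The arXiv version of [17] also states a ratio $1-1/e$ for bounded-arity monotone submodular potentials under its graph constraints. Unless P = NP, such a bound cannot hold for all bounded-width OBDDs. Indeed, the proof of Corollary 1 gives $b_2=39/64<1-1/e$ for arity four.

For monotone submodular functions of unbounded arity, recursive greedy [4] gives logarithmic guarantees. Ishihata, Maehara and Rigaux [13] apply it to structured DNNFs, and the induction in part 2 of Proposition 3 is of the same kind. Recent work gives polynomial-time algorithms for submodular paths [20, 22], and conditionally excludes polynomial-time polylogarithmic approximation for Directed Steiner Tree [23]. These works do not treat non-monotone potentials.

Several tools have other origins. Rectangularity is the parallelogram property of universal algebra [14]. The decoupling ratio is a recursive version of the correlation gap [1]. Proposition 5 combines multi-prover tests [8] with nesting in the spirit of [12]. The updates of Algorithm 1 are Frank–Wolfe steps [10]. Doubly logarithmic bounds from shortcutting a balanced decomposition also appear in metric embeddings [9]. Finally, Raghavendra [18] determined approximation thresholds for unconstrained valued constraint problems under the Unique Games Conjecture, whereas the lower bounds above are NP-hardness results.

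**Perspectives.** Two gaps remain. The first is whether every rectangular family admits a constant ratio in polynomial time on arbitrary DNNFs; we do not know this even for the cut. The second is whether $\gamma(\Gamma)$ is the exact threshold for arity four and above. The obstacle is that both sides of a decoupling step may then contain hidden, mutually correlated choices, which our seeded experiments do not reproduce in general.

## APPENDIX

**Proof (of Proposition 1)** Standard polynomial-time transformations [5] remove constants and inconsistent nodes, make and-nodes binary, and make the circuit smooth over $X$. Smoothness means that the children of each or-node have the same variables. These steps preserve trees if fresh copies of $x\vee\overline x$ are used. A tree is then a formula: an and-node has one rule, and an or-node has a rule $(h,\top)$ for each child $h$, with a fresh $\top$.

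For a general circuit, write $g\Rightarrow h$ if $h$ is reached from $g$ through zero or more or-nodes. Create a gate $[g]$ on $\mathit{Var}(g)$ for each node. Create a gate $[g,h]$ on $\mathit{Var}(g)\setminus\mathit{Var}(h)$ whenever $\mathit{Var}(h)\subsetneq\mathit{Var}(g)$. Include the following rules whenever their gates exist:

- $[g]\to([g,h],[h])$;
- $[g,h]\to([g,u],[u,h])$;
- $[g]\to(\ell,\top)$, if $g\Rightarrow\ell$ for a literal $\ell$;
- $[g,h]\to([h'],\top)$, if $g\Rightarrow h\wedge h'$.

By induction, $[g]$ derives only models of $g$. Likewise, $[g,h]$ derives only assignments that extend every model of $h$ to a model of $g$.

Conversely, a model of $C$ has a certificate obtained by choosing one child at each or-node reached. Contracting the or-nodes gives a binary tree with $n$ leaves. The gate $[g]$ describes a subtree, and $[g,h]$ describes a subtree with a hole at $h$.

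A hole-free piece with $p\ge2$ leaves can be split by the first rule into pieces with at most $2p/3$ leaves each. For a piece with a hole and $p$ leaves, consider the subtrees hanging from the path to the hole, and choose a median one, weighted by number of leaves. Use the second rule just above and just below its parent. The outer pieces have at most $p/2$ leaves, and the fourth rule makes the middle piece hole-free. A constant number of steps thus reduces all sizes by a constant factor. Every model therefore has a derivation of height at most some $L=O(\log n)$, which we take to be a power of two.

Copy the gates at each height up to $L$. Pad shorter derivations with rules $\ell\to(\ell,\top)$ and $\top\to(\top,\top)$ between consecutive heights. Delete gates without a derivation, together with the rules that use them. This proves part 1. Unfolding the result gives a formula of size $s^{O(\log n)}$.

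For $\mathrm{OBDD}_w$, use a gate for each pair of nodes joined by a path, and split its paths at their middle level. Each gate has at most $w$ rules, and the height is $O(\log n)$. Unfolding gives size $n^{O(\log w)}$. □
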